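\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\fidi}{\xrightarrow{\mathrm{fidi}}}

\begin{document}

\title{\Large\textbf{A Short Proof of $M_1$ Convergence for Self-Normalized Partial Sums of Weakly Dependent Regularly Varying Time Series with One-Signed Clusters}}
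\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the functional limit theorem of \citet{K24} for a stationary sequence that is jointly regularly varying with index $\alpha\in(0,2)$ and whose tail process does not change sign. We assume block mixing, anticlustering and, for $\alpha\ge1$, the vanishing small values condition. The partial sums, centered when $\alpha\ge1$, and the partial sums of squares then converge jointly in the weak $M_1$ topology to a L\'evy process with stable components, and the self-normalized process converges in the $M_1$ topology. The proof checks finite-dimensional convergence and tightness directly, without any limit theorem for point processes. It also shows that the $\alpha$-th moment of the cluster sum is finite, which for $\alpha>1$ was a hypothesis in the closest earlier proof.
\end{abstract}

\tableofcontents

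\section{Introduction}

Self-normalization gives invariance principles in which no unknown scale appears. For i.i.d.\ variables attracted to the normal law, see \citet{CSW03}. When the data have heavy tails and large values arrive in clusters, several jumps of the partial sum process merge in the limit, and $J_1$ convergence fails \citep{AT92}. \citet{BKS12} showed that, under weak dependence conditions, $M_1$ convergence survives if each cluster has one sign. \citet{K24} stated the corresponding theorem for sums and sums of squares jointly, and hence for self-normalized sums. That paper credits the argument for $\alpha<1$ to Krizmani\'c, and it leaves the identification of the limit for $\alpha\ge1$ unfinished.

The closest complete proof known to us is that of \citet{Kr24}. It assumes in addition $\beta$-mixing and, for $\alpha\ge1$, a moment condition on the clusters. Both papers follow the same route:
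\begin{enumerate}
\item convergence of the time-space point processes \citep{BT16};
\item $M_1$ continuity of a summation functional on point measures \citep[Lemma 3.2]{BKS12};
\item almost sure uniform convergence of truncated Poisson series, taken from \citet{DH95} for $\alpha<1$ and from \citet{BPS18} for $\alpha\ge1$;
\item a separate identification of the characteristic triple, as in \citet{Kr20};
\item $M_1$ continuity of the quotient of two paths.
\end{enumerate}
Our proof uses none of these five results and needs neither additional hypothesis. From the literature on regularly varying time series it takes only the facts required to state the theorem. The other tools are textbook results: Karamata's theorem, the continuity theorems for Laplace and Fourier transforms, and the weak convergence criteria recalled in Section~\ref{ss:M1}.

Transform methods were used for limits at a fixed time, under different dependence conditions, by \citet{BJMW11} and \citet{MMW23}. For linear processes, \citet{AT92} bounded the $M_1$ oscillation directly, and \citet{BJL16} split the process into a positive and a negative part. We borrow these general ideas. More specific debts are recorded in Remark~\ref{r:credit} and in the proofs.

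\subsection{Preliminary Theory}

Discard the normalized observations of modulus at most $u$. The sums of the positive parts, negative parts and squares of the remaining ones are nonnegative, so the mixing condition gives their joint Laplace transform. The limit is a compound Poisson process with one jump for each cluster. The sign assumption is then used twice.

\emph{Monotonicity in $u$.} The truncated sum of a one-signed cluster increases in modulus as $u\downarrow0$. Monotone convergence therefore gives the moment of the cluster sum, and dominated convergence removes the truncation inside the L\'evy--Khintchine exponent. The characteristic triples are read off from the result. This replaces steps 3 and 4, and it is the main saving.

\emph{Monotonicity in time.} The truncated partial sum process is monotone on a time window unless the window contains large values of both signs. In the limit this requires two Poisson jumps, which has probability $O(\delta^2)$ for a window of length $\delta$. A union bound gives tightness. This replaces step 2.

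Section~\ref{s:2} contains the assumptions and two lemmas. Section~\ref{s:3} states the theorems, Section~\ref{s:4} gives an example, and Section~\ref{s:5} concludes. The proofs are in the Appendix.

\section{Stationary regularly varying sequences}\label{s:2}

\subsection{Regular variation}

Throughout, $(X_i)_{i\in\mathbb Z}$ is a strictly stationary real sequence that is jointly regularly varying with index $\alpha\in(0,2)$. Equivalently \citep[Theorem 2.1]{BS09}, there is a \emph{tail process} $Y=(Y_j)_{j\in\mathbb Z}$, with $\PP(|Y_0|>y)=y^{-\alpha}$ for $y\ge1$, such that
\begin{equation}\label{e:tail}
\big((X_j/x)_{j\in\mathbb Z}\,\big|\,|X_0|>x\big)\fidi Y,\qquad x\to\infty .
\end{equation}
Choose $a_n>0$ with $n\PP(|X_0|>a_n)\to1$ and write $\xi_i=X_i/a_n$, suppressing $n$. Then, vaguely on $\mathbb E=[-\infty,\infty]\setminus\{0\}$,
\begin{equation}\label{e:mu}
n\PP(\xi_0\in\rmd x)\to\mu(\rmd x)=\big(p\ind{x>0}+q\ind{x<0}\big)\alpha|x|^{-\alpha-1}\rmd x,
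\end{equation}
where $p=1-q=\PP(Y_0>0)$. Karamata's theorem gives
\begin{equation}\label{e:kar}
n\E\big[|\xi_0|^\rho;\,|\xi_0|\le u\big]\to\frac{\alpha}{\rho-\alpha}\,u^{\rho-\alpha},\qquad \rho>\alpha,\ u>0 .
\end{equation}
We write $\|\cdot\|$ for the supremum norm of a vector or a sequence.

\subsection{Clusters and dependence conditions}

Fix positive integers $r_n\to\infty$ with $r_n/n\to0$, and put $k_n=\floor{n/r_n}$. Both conditions below refer to this sequence.

\begin{condition}[Block mixing]\label{c:mix}
For every continuous $f\ge0$ with compact support in $[0,1]\times\mathbb E$,
\begin{equation}\label{e:mix}
\E\exp\Big\{-\sum_{i=1}^n f(i/n,\xi_i)\Big\}-\prod_{k=1}^{k_n}\E\exp\Big\{-\sum_{i=1}^{r_n}f(kr_n/n,\xi_i)\Big\}\to0 .
\end{equation}
\end{condition}

\begin{condition}[Anticlustering]\label{c:ac}
For every $u>0$,
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\PP\Big(\max_{m\le|j|\le r_n}|\xi_j|>u\,\Big|\,|\xi_0|>u\Big)=0 .
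\]
\end{condition}

Let $\ell_0$ be the separable Banach space of real sequences $\bx=(x_j)_{j\in\mathbb Z}$ that tend to zero as $|j|\to\infty$. Under Condition~\ref{c:ac}, $Y\in\ell_0$ almost surely and $\theta:=\PP(\sup_{j<0}|Y_j|\le1)>0$ \citep[Proposition 4.2]{BS09}. Let $Z$ have the law of $Y$ given $\sup_{j<0}|Y_j|\le1$, and put $\eta=Z/\|Z\|$. The \emph{cluster measure} $\Pi$ on $\ell_0$ is defined by
\begin{equation}\label{e:Pi}
\int F\,\rmd\Pi=\theta\int_0^\infty\E F(y\eta)\,\alpha y^{-\alpha-1}\rmd y,\qquad F\ge0 .
\end{equation}
In particular, if $h\colon\ell_0\to[0,\infty]$ is measurable and $h(y\bx)=yh(\bx)$ for $y>0$, then
\begin{equation}\label{e:hom}
\Pi(h>c)=\theta c^{-\alpha}\,\E\big[h(\eta)^\alpha\big],\qquad c>0 .
\end{equation}

\begin{definition}
A bounded measurable function $H\colon\ell_0\to[0,\infty)$ is \emph{regular} if there is a finite set $C\subset(0,\infty)$ such that $H$ is continuous at each $\bx$ with $|x_j|\notin C$ for all $j$.
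\end{definition}

Products of regular functions are regular. If no $|x_j|$ equals $u>0$, the finite set $\{j:|x_j|>u\}$ stays the same in a neighborhood of $\bx$. These two observations show that all functions to which we apply the definition are regular. Let $B_n=(\xi_j\ind{1\le j\le r_n})_{j\in\mathbb Z}\in\ell_0$ be the first block.

\begin{lemma}\label{l:block}
Assume Condition~\ref{c:ac}.
\begin{enumerate}
\item[(a)] If $F$ is regular, shift invariant and zero on $\{\|\bx\|\le u\}$ for some $u>0$, then $k_n\E F(B_n)\to\int F\,\rmd\Pi$.
\item[(b)] If $g\colon\R\to\R$ is $\mu$-integrable and $g(0)=0$, then $\int\sum_jg(x_j)\,\Pi(\rmd\bx)=\int g\,\rmd\mu$.
\end{enumerate}
\end{lemma}

For $u>0$ define the following quantities, with values in $[0,\infty)^3$:
\[
g_u(x)=(x^+,x^-,x^2)\ind{|x|>u},\qquad
\bar g_u(\bx)=\sum_jg_u(x_j),\qquad
A_n^u(t)=\sum_{i=1}^{\floor{nt}}g_u(\xi_i).
\]
Let $A^u$ be the compound Poisson process whose jump measure is the image under $\bar g_u$ of $\Pi$ restricted to $\{\|\bx\|>u\}$. By \eqref{e:hom} its jumps occur at rate $\theta u^{-\alpha}$.

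\begin{lemma}\label{l:cp}
Under Conditions~\ref{c:mix} and~\ref{c:ac}, $A_n^u\fidi A^u$ on $[0,1]$ for every $u>0$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{a:A}.

\begin{remark}\label{r:credit}
The content of these lemmas is known. Lemma~\ref{l:block}(a) is a form of Lemma 3.3 of \citet{BPS18}. In its proof, the decomposition at the first exceedance comes from \citet{BS09} and the comparison of two levels from \citet{BT16}. Integrating over the level is a standard device for homogeneous measures; see \citet{DHS18}. Part (b) is a standard property of cluster measures; see \citet{KS20}. The product computation in Lemma~\ref{l:cp} is a special case of the one in \citet[Theorem 2.3]{BKS12}.
\end{remark}

\subsection{The weak and strong $M_1$ topologies}\label{ss:M1}

Let $D$ be the space of real c\`adl\`ag functions on $[0,1]$. The completed graph of $x\in D$ is its graph with the jumps filled in by vertical segments. The distance $d_{M_1}(x,y)$ is the infimum of the uniform distances between continuous, order-preserving parametrizations of the two completed graphs. It defines the (strong) $M_1$ topology on $D$. The weak $M_1$ topology on $D([0,1],\R^2)=D\times D$ is the product topology \citep[Theorem 12.5.2]{W02}. Directly from the definition, for $c,c'>0$,
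\begin{equation}\label{e:scal}
\begin{gathered}
|x(1)-y(1)|\le d_{M_1}(x,y),\\
d_{M_1}(cx,c'y)\le(1\vee c)\,d_{M_1}(x,y)+|c-c'|\sup_t|y(t)| .
\end{gathered}
\end{equation}
Let $\omega_\delta(x)$ be the largest of the three numbers
\[
\sup_{t_1<t_2<t_3\le t_1+\delta}\operatorname{dist}\big(x(t_2),[x(t_1),x(t_3)]\big),\quad
\sup_{t\le\delta}|x(t)-x(0)|,\quad
\sup_{t\ge1-\delta}|x(1)-x(t)|,
\]
where $[a,b]$ is the segment joining $a$ and $b$. Writing the points of a segment as convex combinations of its ends, we get
\begin{equation}\label{e:osc}
\omega_\delta(x+y)\le\omega_\delta(x)+\sup_{|t-t'|\le\delta}|y(t)-y(t')| .
\end{equation}
We use two classical criteria.

\medskip\noindent\textbf{Skorokhod's criterion} (\citealp{S56}; \citealp[Section 11.6 and Theorem 12.12.3]{W02}).
A sequence $(\Xi_n)$ is tight in $(D,M_1)$ if the variables $\sup_t|\Xi_n(t)|$ are tight and $\lim_{\delta\downarrow0}\limsup_n\PP(\omega_\delta(\Xi_n)>\eps)=0$ for all $\eps>0$. If both coordinates of a sequence in $D\times D$ are tight, and its finite-dimensional distributions converge to those of a c\`adl\`ag process, then it converges in distribution to that process in the weak $M_1$ topology.

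\medskip\noindent\textbf{Approximation theorem} \citep[Theorem 3.2]{B99}.
In a separable metric space, suppose that $\Xi_n^m\dto\Xi^m$ as $n\to\infty$, that $\Xi^m\dto\Xi$ as $m\to\infty$, and that $\lim_m\limsup_n\PP(\operatorname{dist}(\Xi_n^m,\Xi_n)>\eps)=0$ for all $\eps>0$. Then $\Xi_n\dto\Xi$.

\section{Joint Functional Convergence of Partial Sum Processes}\label{s:3}

\subsection{Sums and Sums of Squares with $\alpha\in(0,2)$}

Put $S_n=\sum_{i=1}^nX_i$, $V_n^2=\sum_{i=1}^nX_i^2$ and $\kappa=\ind{\alpha\ge1}$. We use the centering of \citet{K24},
\[
b_{1n}=\kappa\,\E[\xi_0;\,|\xi_0|\le1],\qquad b_{2n}=\kappa\,\E[\xi_0^2;\,|\xi_0|\le1].
\]
By \eqref{e:kar}, $nb_{2n}\to\beta:=\kappa\alpha/(2-\alpha)$. Define
\[
L_n(t)=\big(L_{1n}(t),L_{2n}(t)\big)=\sum_{i=1}^{\floor{nt}}\big(\xi_i-b_{1n},\ \xi_i^2-b_{2n}\big),\qquad t\in[0,1].
\]

\begin{condition}[Vanishing small values]\label{c:small}
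For every $\eps>0$,
\[
\lim_{u\downarrow0}\limsup_{n\to\infty}\PP\Big(\max_{k\le n}\Big|\sum_{i=1}^k\big(\xi_i\ind{|\xi_i|\le u}-\E[\xi_0;\,|\xi_0|\le u]\big)\Big|>\eps\Big)=0 .
\]
\end{condition}

A real L\'evy process has characteristic triple $(0,\nu,\gamma)$ if its characteristic exponent is $\rmi z\gamma+\int(e^{\rmi zx}-1-\rmi zx\ind{|x|\le1})\,\nu(\rmd x)$. For summable $\bx$ write $s(\bx)=\sum_jx_j$ and $v(\bx)=\sum_jx_j^2$. Set
\[
W=\sum_j|\eta_j|,\qquad c_\pm=\E\big[(s(\eta)^\pm)^\alpha\big],\qquad c_2=\E\big[v(\eta)^{\alpha/2}\big].
\]

\begin{theorem}\label{t:joint}
Let $(X_i)$ be strictly stationary and jointly regularly varying with index $\alpha\in(0,2)$. Suppose that almost surely $Y_iY_j\ge0$ for all $i,j$. Assume Conditions~\ref{c:mix} and~\ref{c:ac} and, if $\alpha\ge1$, Condition~\ref{c:small}. Then $\E W^\alpha<\infty$, and $L_n\dto L$ in $D([0,1],\R^2)$ with the weak $M_1$ topology. The limit $L=(L_1,L_2)$ is the L\'evy process with characteristic exponent
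\begin{equation}\label{e:psi}
\psi(z,w)=\int\big(e^{\rmi(zs+wv)}-1-\rmi zs\ind{|s|\le1}\big)\,\rmd\Pi+\rmi z\gamma_1-\rmi w\beta .
\end{equation}
Its components are $\alpha$-stable and $\alpha/2$-stable, with triples $(0,\nu_1,\gamma_1)$ and $(0,\nu_2,\gamma_2)$, where
\begin{align*}
\nu_1(\rmd x)&=\theta\alpha\big(c_+\ind{x>0}+c_-\ind{x<0}\big)|x|^{-\alpha-1}\rmd x,\\
\nu_2(\rmd x)&=\frac{\theta\alpha}{2}\,c_2\,x^{-\alpha/2-1}\ind{x>0}\,\rmd x,\qquad
\gamma_2=\frac{\theta\alpha c_2}{2-\alpha}-\beta,\\
\gamma_1&=\begin{cases}
\dfrac{\theta\alpha}{1-\alpha}(c_+-c_-),&\alpha<1,\\[2ex]
-\theta\,\lim\limits_{u\downarrow0}\E\displaystyle\sum_{j:\,\eta_j\ne0}\eta_j\log\Big(\frac1u\wedge\frac{W}{|\eta_j|}\Big),&\alpha=1,\\[3ex]
\dfrac{\alpha}{\alpha-1}\big(p-q-\theta(c_+-c_-)\big),&\alpha>1 .
\end{cases}
\end{align*}
For $\alpha=1$ the limit exists and is finite.
\end{theorem}

The proof is in Appendix~\ref{a:B1}.

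\begin{remark}
If $\alpha=1$ and $\E\sum_j|\eta_j|\log(W/|\eta_j|)<\infty$, dominated convergence gives $\gamma_1=-\theta\,\E\sum_j\eta_j\log(W/|\eta_j|)$. This is the value in \citet{Kr24}.
\end{remark}

\subsection{Weak Convergence of Self-Normalized Partial Sum Processes}

\begin{theorem}\label{t:self}
Under the assumptions of Theorem~\ref{t:joint},
\[
\frac{S_{\floor{n\,\cdot}}-\floor{n\,\cdot}\,a_nb_{1n}}{V_n}\dto\frac{L_1(\,\cdot\,)}{\sqrt{L_2(1)+\beta}}
\]
in $D$ with the $M_1$ topology, the left side being read as $0$ when $V_n=0$. Here $L_2(t)+\beta t$ is the driftless subordinator with L\'evy measure $\nu_2$. For $\alpha<1$ we have $b_{1n}=\beta=0$.
\end{theorem}

The proof is in Appendix~\ref{a:B2}.

\begin{remark}\label{r:source}
Theorem~\ref{t:joint} corresponds to Theorems 1 and 2 of \citet{K24}, and Theorem~\ref{t:self} to Theorems 3 and 4. The printed statements need the following clarifications.
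\begin{enumerate}
\item[(i)] Condition~\ref{c:ac} is not listed in Theorem 2 there. It is, however, the condition under which $\theta$ and $\eta$ are introduced. The proofs also invoke the theorem of \citet{BT16}, which requires Conditions~\ref{c:mix} and~\ref{c:ac} with a common $(r_n)$.
\item[(ii)] The printed formula for $\gamma_1$ is undefined at $\alpha=1$. Theorem~\ref{t:joint} supplies the value.
\item[(iii)] The statement of Theorem 4 there omits the centering and Condition~\ref{c:small}. Both appear in its proof, and neither can be dropped. For i.i.d.\ positive Pareto variables with $\alpha\in[1,2)$, $S_n/V_n\to\infty$ in probability. Next take symmetric i.i.d.\ Pareto variables with $\alpha\in(1,2)$ and add independent fractional Gaussian noise with Hurst index above $1/\alpha$. The noise has light tails, so the tail process and Conditions~\ref{c:mix} and~\ref{c:ac} are unaffected. Yet $V_n/a_n$ is tight and $S_n/a_n$ is not.
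\end{enumerate}
The small values condition for the squares, Condition 4 of that paper, is not needed as a hypothesis.
\end{remark}

\begin{remark}
The centering $b_{1n}$ vanishes when $X_0$ is symmetric. If $\alpha>1$ and $\E X_0=0$, Karamata's theorem gives $nb_{1n}\to-(p-q)\alpha/(\alpha-1)$. By \eqref{e:osc}, adding $\floor{nt}b_{1n}$ to $L_{1n}(t)$ then preserves the hypotheses of Skorokhod's criterion, which are what our proof verifies. In this case both theorems therefore also hold with $b_{1n}$ replaced by $0$ and $\gamma_1$ by $\theta\alpha(c_+-c_-)/(1-\alpha)$.
\end{remark}

\section{An Application}\label{s:4}

\begin{example}[Finite moving average]
Let $X_i=\sum_{j=0}^m\varphi_j\zeta_{i-j}$, where the $\varphi_j\ge0$ are not all zero and the $\zeta_i$ are i.i.d.\ and regularly varying with index $\alpha\in(0,2)$. The sequence is jointly regularly varying and $m$-dependent, so Conditions~\ref{c:mix} and~\ref{c:ac} hold \citep[Section 1]{BT16}. To check Condition~\ref{c:small}, apply Kolmogorov's inequality on each residue class modulo $m+1$. This bounds the probability there by $(m+1)^2\eps^{-2}n\E[\xi_0^2;|\xi_0|\le u]$, and \eqref{e:kar} applies.

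Write $|\varphi|_\rho=(\sum_j\varphi_j^\rho)^{1/\rho}$. The tail process has one sign, $\theta=\|\varphi\|^\alpha/|\varphi|_\alpha^\alpha$, and up to a shift $\eta=\pm\varphi/\|\varphi\|$ with probabilities $p$ and $q$ \citep[Section 3.3]{BPS18}. By \eqref{e:psi}, the L\'evy measure of $L$ is the image of $\mu$ under
\[
x\mapsto\big(x\,|\varphi|_1/|\varphi|_\alpha,\ x^2\,|\varphi|_2^2/|\varphi|_\alpha^2\big).
\]
If $\alpha<1$, or if $\zeta_0$ is symmetric, the $M_1$ limit of $S_{\floor{n\,\cdot}}/V_n$ is therefore $|\varphi|_1/|\varphi|_2$ times the corresponding limit for $(\zeta_i)$.
\end{example}

\section{Conclusion}\label{s:5}

For one-signed clusters, and under the dependence conditions of Theorem~\ref{t:joint}, the functional limit theorem reduces to a finite-dimensional compound Poisson limit and two monotonicity arguments. The value of $\alpha$ matters only in the bound on the small values and in the evaluation of the drift. Both monotonicity arguments use the sign assumption, so the method does not cover clusters that change sign. For those, see \citet{BPS18}.

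\appendix

\section{Proofs of the Results in Section~\ref{s:2}}\label{a:A}

\subsection{Proof of Lemma~\ref{l:block}}

Let $(\tau^i\bx)_j=x_{i+j}$. Both parts follow from one formula: for regular $H$ and $u>0$,
\begin{equation}\label{e:local}
k_n\sum_{i=1}^{r_n}\E\big[H(\tau^iB_n);\,|\xi_i|>u\big]\to u^{-\alpha}\,\E H(uY).
\end{equation}
To prove it, take $U$ uniform on $\{1,\dots,r_n\}$ and independent of $(X_i)$, and put $B_n'=(\xi_j\ind{1\le U+j\le r_n})_j$. By stationarity the left side equals
\[
k_nr_n\PP(|\xi_0|>u)\cdot\E\big[H(B_n')\,\big|\,|\xi_0|>u\big],
\]
and the first factor tends to $u^{-\alpha}$. Given $|\xi_0|>u$, we have $B_n'\fidi uY$, by \eqref{e:tail} and because $\PP(m<U\le r_n-m)\to1$ for each $m$. For $0<\eps\le u$, Condition~\ref{c:ac} at level $\eps$ and the boundedness of $\PP(|\xi_0|>\eps)/\PP(|\xi_0|>u)$ give
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\PP\Big(\sup_{|j|\ge m}|B'_{n,j}|>\eps\,\Big|\,|\xi_0|>u\Big)=0 .
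\]
By the approximation theorem, conditionally $B_n'\dto uY$ in $\ell_0$. Moreover, $|Y_j|$ has no atom at any $c>0$, since \eqref{e:tail} and stationarity give
\[
\PP(c-\eps<|Y_j|<c+\eps)\le(c-\eps)^{-\alpha}-(c+\eps)^{-\alpha},\qquad 0<\eps<c .
\]
So $H$ is almost surely continuous at $uY$, and \eqref{e:local} follows.

\medskip
(a) Let $G$ be regular and shift invariant, and let $y>0$. Apply \eqref{e:local} at level $y$ to $H(\bx)=G(\bx)\ind{\sup_{j<0}|x_j|\le y}$. Only the first exceedance of $y$ in the block contributes to the sum, so
\begin{equation}\label{e:first}
k_n\E\big[G(B_n);\,\|B_n\|>y\big]\to\theta y^{-\alpha}\,\E G(yZ).
\end{equation}
In particular $k_n\E F(B_n)\to\theta u^{-\alpha}\E F(uZ)$. To identify this limit, take $G(\bx)=F(\bx)\|\bx\|^{-\alpha}$, with $G(0)=0$. Since $G$ vanishes on $\{\|\bx\|\le u\}$, the limit in \eqref{e:first} can also be computed at level $u$, with $G(\bx)\ind{\|\bx\|>y}$ in place of $G$. Hence
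\[
y^{-\alpha}\,\E G(yZ)=u^{-\alpha}\,\E\big[G(uZ);\,\|uZ\|>y\big],\qquad y>0 .
\]
Integrate against $\theta\alpha y^{\alpha-1}\rmd y$ over $(0,\infty)$. The right side gives $\theta u^{-\alpha}\E F(uZ)$. Because $\rmd y/y$ is scale invariant, the left side gives
\[
\theta\alpha\,\E\int_0^\infty G(yZ)\frac{\rmd y}{y}=\theta\alpha\,\E\int_0^\infty G(y\eta)\frac{\rmd y}{y}=\int F\,\rmd\Pi .
\]

(b) Let $J$ be $(u,\infty)$ or $(-\infty,-u)$, and let $N(\bx)=\#\{j:x_j\in J\}$. Compute the limit of $k_n\E[N(B_n);N(B_n)\le m]$ once by (a), and once by \eqref{e:local} with $H(\bx)=\ind{x_0\in J,\ N(\bx)\le m}$. This gives
\[
\int_{\{N\le m\}}N\,\rmd\Pi=u^{-\alpha}\,\PP\big(uY_0\in J,\ N(uY)\le m\big).
\]
As $N$ is finite on $\ell_0$, letting $m\to\infty$ yields $\sum_j\Pi(x_j\in J)=\mu(J)$. The measures $\sum_j\Pi(x_j\in\cdot\,)$ and $\mu$ agree on all these half-lines, so they agree on $\R\setminus\{0\}$. \qed

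\subsection{Proof of Lemma~\ref{l:cp}}

Fix $0=t_0<\dots<t_m=1$ and $\lambda_1,\dots,\lambda_m\in[0,\infty)^3$, and put
\[
f(t,x)=\sum_{l=1}^m\lambda_l\cdot g_u(x)\,\ind{t_{l-1}<t\le t_l}.
\]
We first check that \eqref{e:mix} holds for this $f$. Multiplying $f$ by continuous cutoffs gives a function allowed in Condition~\ref{c:mix} that differs from $f$ only where $|x|>u$ and one of
\[
\min_l|t-t_l|\le\eps,\qquad |x|\le u+\eps,\qquad |x|>1/\eps
\]
holds. All the exponentials in \eqref{e:mix} lie in $[0,1]$. The replacement therefore changes each of the two terms there by at most the expected total number of summands that it alters. By \eqref{e:mu}, the upper limit of that number is at most $2m\eps u^{-\alpha}+u^{-\alpha}-(u+\eps)^{-\alpha}+\eps^\alpha$, which tends to $0$ with $\eps$. This proves the claim.

The number of $k$ with $t_{l-1}<kr_n/n\le t_l$ is $k_n(t_l-t_{l-1})+O(1)$. For each such $k$, the factor in \eqref{e:mix} is $1-\E F_l(B_n)$, where $F_l=1-e^{-\lambda_l\cdot\bar g_u}$. Lemma~\ref{l:block}(a) now gives
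\[
\E\exp\Big\{-\sum_l\lambda_l\cdot\big(A_n^u(t_l)-A_n^u(t_{l-1})\big)\Big\}\to\exp\Big\{-\sum_l(t_l-t_{l-1})\int F_l\,\rmd\Pi\Big\}.
\]
The right side is the joint Laplace transform of the increments of $A^u$. \qed

\section{Proofs of the Results in Section~\ref{s:3}}

\subsection{Proof of Theorem~\ref{t:joint}}\label{a:B1}

By the sign assumption, $\Pi$-almost every $\bx$ has all its nonzero coordinates of one sign.

\paragraph{Step 1. Truncation.}
For $0<u<1$ put $b_n^u=\big(\kappa\E[\xi_0;\,u<|\xi_0|\le1],\ b_{2n}\big)$. By \eqref{e:mu}, $nb_n^u\to(\beta_u,\beta)$, where $\beta_u=\kappa\int_{u<|x|\le1}x\,\mu(\rmd x)$. Define
\[
T_n^u(t)=\sum_{i=1}^{\floor{nt}}(\xi_i,\xi_i^2)\ind{|\xi_i|>u},\qquad
L_n^u(t)=T_n^u(t)-\floor{nt}b_n^u,
\]
and $\Delta_n^u=\sup_t\|L_n(t)-L_n^u(t)\|$. Then
\begin{equation}\label{e:Delta}
\lim_{u\downarrow0}\limsup_{n\to\infty}\PP(\Delta_n^u>\eps)=0,\qquad\eps>0 .
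\end{equation}
For the second coordinate this is Markov's inequality and \eqref{e:kar} with $\rho=2$. For the first it is the same argument with $\rho=1$ if $\alpha<1$, and it is Condition~\ref{c:small} if $\alpha\ge1$.

The process $T_n^u$ is the image of $A_n^u$ under $(y_1,y_2,y_3)\mapsto(y_1-y_2,y_3)$. By Lemma~\ref{l:cp}, $L_n^u\fidi L^u$, where $L^u$ is the L\'evy process with exponent
\[
\psi_u(z,w)=\int\big(e^{\rmi(zs_u+wv_u)}-1\big)\,\rmd\Pi-\rmi z\beta_u-\rmi w\beta .
\]
Here $s_u(\bx)=\sum_jx_j\ind{|x_j|>u}$ and $v_u(\bx)=\sum_jx_j^2\ind{|x_j|>u}$.

\paragraph{Step 2. The moment of the cluster sum.}
By \eqref{e:Delta},
\[
\big|e^{\psi_u(z,0)}-e^{\psi_{u'}(z,0)}\big|\le\limsup_{n\to\infty}\E\big[2\wedge|z|(\Delta_n^u+\Delta_n^{u'})\big]\to0
\]
as $u,u'\downarrow0$, uniformly for bounded $z$. So $e^{\psi_u(z,0)}$ converges locally uniformly to a continuous function equal to $1$ at $z=0$. (This Cauchy argument goes back to \citealp{DH95}.) Taking moduli, we find $z_0>0$ such that, for all small $u$,
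\[
\int\big(1-\cos(zs_u)\big)\,\rmd\Pi\le1,\qquad 0\le z\le z_0 .
\]
The average of $1-\cos(za)$ over $z\in[0,z_0]$ is at least $1/2$ when $|a|>2/z_0$. Hence $\Pi(|s_u|>2/z_0)\le2$. Because clusters have one sign, $|s_u(\bx)|\uparrow\sum_j|x_j|$ as $u\downarrow0$. Monotone convergence and \eqref{e:hom} give
\[
\theta(z_0/2)^\alpha\,\E W^\alpha=\Pi\Big(\sum_j|x_j|>2/z_0\Big)\le2 .
\]
Thus $\E W^\alpha<\infty$. It follows that $\Pi$-almost every $\bx$ is summable, with
\begin{equation}\label{e:dom}
s_u\to s,\qquad v_u\to v,\qquad |s_u|\le|s|=\sum_j|x_j|,\qquad v_u\le v\le s^2 .
\end{equation}
The constants $c_\pm$ and $c_2$ are therefore finite. By \eqref{e:hom} with $h=s^\pm$ and $h=\sqrt v$, the images of $\Pi$ under $s$ and $v$ are $\nu_1$ and $\nu_2$.

\paragraph{Step 3. Finite-dimensional distributions.}
Put $\gamma^u=\int_{\{|s|\le1\}}s_u\,\rmd\Pi-\beta_u$. This is finite, because $s_u$ vanishes off the set $\{\|\bx\|>u\}$, which has finite measure. Then
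\[
\psi_u(z,w)=\int\big(e^{\rmi(zs_u+wv_u)}-1-\rmi zs_u\ind{|s|\le1}\big)\,\rmd\Pi+\rmi z\gamma^u-\rmi w\beta .
\]
By \eqref{e:dom} the integrand is bounded in modulus by $(2+z^2+|w|)(1\wedge s^2)$, which is $\Pi$-integrable since $\alpha<2$. The integral therefore converges, as $u\downarrow0$, to the one in \eqref{e:psi}, and the latter is continuous in $(z,w)$. Together with Step 2, this shows that $e^{\rmi z\gamma^u}$ converges to a continuous function of $z$. By L\'evy's continuity theorem, $\gamma^u$ has a finite limit $\gamma_1$.

Hence $\psi_u\to\psi$, and $L^u\fidi L$, the L\'evy process with exponent \eqref{e:psi}. By \eqref{e:Delta} and the approximation theorem, $L_n\fidi L$. Setting $w=0$ or $z=0$ in \eqref{e:psi} gives the two triples, with $\gamma_2=\int_0^1x\,\nu_2(\rmd x)-\beta$ as stated.

\paragraph{Step 4. The value of $\gamma_1$.}
If $\alpha<1$, then $\beta_u=0$, and dominated convergence gives
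\[
\gamma_1=\int_{|x|\le1}x\,\nu_1(\rmd x)=\frac{\theta\alpha}{1-\alpha}(c_+-c_-).
\]
If $\alpha>1$, Lemma~\ref{l:block}(b) gives $\int s_u\,\rmd\Pi=\int_{|x|>u}x\,\mu(\rmd x)$. So, again by dominated convergence,
\[
\gamma^u=\int_{|x|>1}x\,\mu(\rmd x)-\int_{\{|s|>1\}}s_u\,\rmd\Pi\ \to\ \frac{\alpha}{\alpha-1}\big(p-q-\theta(c_+-c_-)\big).
\]
If $\alpha=1$, Lemma~\ref{l:block}(b) gives $\beta_u=\int\sum_jx_j\ind{u<|x_j|\le1}\,\rmd\Pi$. On $\{|s|\le1\}$ this integrand equals $s_u$. So, by \eqref{e:Pi},
\[
\gamma^u=-\int\sum_jx_j\ind{u<|x_j|\le1<|s|}\,\rmd\Pi
=-\theta\,\E\sum_{j:\,\eta_j\ne0}\eta_j\int_{(u/|\eta_j|)\vee(1/W)}^{1/|\eta_j|}\frac{\rmd y}{y}.
\]
The inner integral equals $\log\big(u^{-1}\wedge(W/|\eta_j|)\big)$, as required.

\paragraph{Step 5. Tightness.}
Fix $u$, and let $\delta=1/K$ for an integer $K\ge2$. Consider the windows $((l-1)\delta,(l+1)\delta]$, $1\le l<K$. Let $\Omega_n$ be the event that
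\begin{enumerate}
\item[(i)] some window contains times $i/n$ and $j/n$ with $\xi_i>u$ and $\xi_j<-u$, or
\item[(ii)] $|\xi_i|>u$ for some $i/n\in(0,\delta]\cup(1-\delta,1]$.
\end{enumerate}
If (i) occurs in a given window, the first two coordinates of $A_n^u$ both increase by at least $u$ over it. A jump of $A^u$ moves only one of these two coordinates, because clusters have one sign. So $A^u$ needs two jumps in the window to do the same, and this has probability at most $(2\delta\theta u^{-\alpha})^2/2$. Lemma~\ref{l:cp}, the portmanteau theorem for closed sets and a union bound give
\[
\limsup_{n\to\infty}\PP(\Omega_n)\le2\delta u^{-2\alpha}+2\delta u^{-\alpha}.
\]
Every interval $(t,t+\delta]\subset(0,1]$ lies in a window. Outside $\Omega_n$, each coordinate of $T_n^u$ is therefore monotone on every interval of length $\delta$, and constant on $[0,\delta]$ and on $[1-\delta,1]$. Its oscillation $\omega_\delta$ is then zero, and \eqref{e:osc} yields
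\[
\omega_\delta(L_{jn})\le2\Delta_n^u+(n\delta+1)\|b_n^u\|,\qquad j=1,2 .
\]
Since $nb_n^u$ converges,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\PP\big(\omega_\delta(L_{jn})>3\eps\big)\le\limsup_{n\to\infty}\PP(\Delta_n^u>\eps).
\]
Also $\sup_t\|L_n(t)\|\le2\|A_n^u(1)\|+n\|b_n^u\|+\Delta_n^u$, and $A_n^u(1)$ converges in law. Hence
\[
\lim_{c\to\infty}\limsup_{n\to\infty}\PP\big(\sup_t\|L_n(t)\|>c\big)\le\limsup_{n\to\infty}\PP(\Delta_n^u>1).
\]
The left sides of the last two displays do not depend on $u$, so both are zero by \eqref{e:Delta}. Skorokhod's criterion and Step 3 give $L_n\dto L$ in the weak $M_1$ topology. \qed

\subsection{Proof of Theorem~\ref{t:self}}\label{a:B2}

We have $V_n^2/a_n^2=L_{2n}(1)+nb_{2n}$. Theorem~\ref{t:joint} and the first inequality in \eqref{e:scal} give
\[
\big(L_{1n},\,V_n^2/a_n^2\big)\dto\big(L_1,\,L_2(1)+\beta\big)\quad\text{in }D\times\R .
\]
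By \eqref{e:psi}, the process $L_2(t)+\beta t$ has exponent $\int(e^{\rmi wx}-1)\,\nu_2(\rmd x)$, so it is a driftless subordinator. Since $c_2\ge1$, the measure $\nu_2$ is infinite, and so $L_2(1)+\beta>0$ almost surely. By the second inequality in \eqref{e:scal}, the map $(x,y)\mapsto x/\sqrt y$ is continuous from $D\times(0,\infty)$ to $D$. The continuous mapping theorem completes the proof. \qed

\end{document}
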